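# LEARNED REACHABILITY REWARDS ATTAIN BÜCHI OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dense rewards for Linear Temporal Logic (LTL) tasks can be learned from an agent's own rollouts, but such rewards change with the policy, which makes their effect hard to predict. RACE rewards the agent with a discriminator that predicts whether a finite rollout reaches acceptance. Its existing analysis relates one surrogate objective to another and does not cover the learning loop. We prove that a damped version of the loop, with exact soft policy optimization, approximates the optimal Büchi value on every finite product MDP, from any initialization and at an explicit rate. Pruning low-value actions then gives an exactly optimal policy. The result tolerates discriminator error and needs neither of the earlier temporal assumptions. Under statewise forms of those assumptions, we also bound the loss on continuous spaces. Finally, we show that the global maximizers of RACE's objective can have satisfaction probability zero, and we determine exactly which horizon schedules make the maximizers optimal.

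## 1 INTRODUCTION

Reinforcement learning (RL) from an LTL specification is usually carried out in the product of the environment with a limit-deterministic Büchi automaton (Sickert et al., 2016; Hahn et al., 2019). The agent must visit an accepting set infinitely often. It observes only finite rollouts, in which accepting visits may be rare.

RACE (Anonymous, 2027) obtains denser feedback by alternating two steps. It fits a discriminator to the event that the remainder of a rollout reaches acceptance, and it optimizes the policy with the discriminator's output as reward. Its main theorem identifies the mean output with an objective $J_H$, and shows that a multiple of $J_H$ is a lower bound on a second surrogate. Global maximizers of the second surrogate are nearly optimal if two temporal bounds hold across the policy class. As its authors point out, this gives no satisfaction guarantee for the learning loop or for maximizers of $J_H$.

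In this paper, we address both questions.

- **The discriminator.** We strengthen the identity in expectation to a two-sided estimate at every sampled state (Theorem 1).
- **The learning loop.** Our main result shows that the damped loop recovers the optimal Büchi value and an exactly optimal policy on every finite MDP (Theorem 2). Theorem 3 gives a loss bound on Borel spaces.
- **The maximizers.** Maximizing $J_H$ can fail completely. A reachability objective is eventually exact on all finite MDPs if and only if its window grows while remaining negligible relative to the effective horizon (Theorem 4).

The main obstacle is that a best response to a frozen discriminator may idle forever at a state from which acceptance merely looks likely. We show that refitting removes this overestimate at a geometric rate, using a Lyapunov function that accounts for the accepting visits that cannot be repeated indefinitely.

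## 2 RELATED WORK

Several hand-designed rewards are known to preserve optimality on finite MDPs (Hahn et al., 2019; Bozkurt et al., 2020; Shao & Kwiatkowska, 2023; Le et al., 2024), and Palasamudram et al. (2026) obtain eventual exact optimality by estimating a model. On general spaces, Voloshin et al. (2023) bound the loss of eventual discounting using the number of accepting visits on failing runs. These analyses do not cover a reward that is refitted to the current policy. Window objectives have also been studied as specifications in their own right (Brihaye et al., 2019). Our thresholds depend on the environment, which is consistent with the impossibility results of Alur et al. (2022) and Yang et al. (2021).

For episodic success, Tsao et al. (2026) construct discriminator rewards that preserve the optimal policy, while Russo (2026) and Brun & Sun (2026) analyze the imitation of successful trajectories. Büchi success differs in that no finite episode reveals it. Policy-dependent rewards also arise in performative RL. Mandal et al. (2023) prove convergence to a stable policy when regularization dominates sensitivity, and Farina & Perdomo (2026) and Mandal (2026) study stability of mixtures without sensitivity assumptions. Stability concerns the induced reward, whereas our conclusion concerns the original specification.

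Our proofs borrow three ideas. Averaging rewards against a softmax response is smooth fictitious play (Fudenberg & Levine, 1995). Lemma 4 adapts the standard analysis of exponential weights (Cesa-Bianchi & Lugosi, 2006). Lemma 1 is a relative form of the hitting-time bound $\Pr(\tau=t)\le n/t$ of Norris et al. (2017), and starts from their decomposition over intermediate states.

## 3 BACKGROUND AND PROBLEM SETUP

### 3.1 Product MDP and Büchi Acceptance

The product MDP has states $X$, enabled actions $A(x)$, initial law $\mu$, and accepting set $F$. Policies are stationary and may be randomized. We write $P_af(x)$ for the expectation of $f$ after action $a$ at $x$, and $P_\pi$ for its average under $\pi$. The hitting time of a set $S$, counted from time zero, is $\tau_S$.

Let $N_F$ be the number of accepting visits and let $\mathcal A=\{N_F=\infty\}$. Put $B^\pi(x)=\Pr_x^\pi(\mathcal A)$ and $B(\pi)=\int B^\pi d\mu$. For a discount $\gamma\in(0,1)$, write
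$$\varepsilon=1-\gamma,\qquad G^\pi=\varepsilon\sum_{t\ge0}\gamma^tP_\pi^t .$$

**Finite MDPs.** A finite MDP has $n$ states, all reachable from $\mu$, and at most $A_{\max}$ actions per state. Let $V(x)$ be the optimal Büchi probability over all history-dependent policies, and let $B^*=\int V d\mu$. We use two classical facts.

- $V=\max_aP_aV$, and some deterministic stationary policy $\sigma^*$ attains $V$ at every state (Baier & Katoen, 2008).
- A finite discounted MDP has a deterministic stationary policy that is optimal at every state (Puterman, 1994).

The *gap* of an action is $g(x,a)=V(x)-P_aV(x)\ge0$. Let $\delta$ be the least positive gap, or $1$ if there is none. Let $D\ge1$ bound $\mathbb E_x^\sigma\tau_S$ for every state $x$, deterministic stationary policy $\sigma$, and set $S$ that $\sigma$ can reach from every state. There are finitely many such triples, so every finite MDP has a finite $D$.

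### 3.2 Reachability Surrogates

Let $W_t=\inf\{u\ge0:x_{t+u}\in F\}$ and $q_h^\pi(x)=\Pr_x^\pi(W_0\le h)$. For a finite window $L\ge1$ and a rollout length $T\ge L$, possibly infinite, define
$$J_{L,T,\gamma}(\pi)=\frac1Z\sum_{t<T}\gamma^t\,{\Pr}^\pi\big(W_t\le\min\{L,T-t\}\big),\qquad Z=\sum_{t<T}\gamma^t. \tag{1}$$
The two objectives of Anonymous (2027) are $J_H=J_{T,T,\gamma}$ and $J_L^{\infty,\gamma}=J_{L,\infty,\gamma}$.

**Existing guarantees.** That paper proves $(1-\gamma^T)J_H\le J_L^{\infty,\gamma}$ for $L\ge T$. It also shows that a maximizer of $J_L^{\infty,\gamma}$ over a policy class loses at most
$$\frac{R}{L+1}+\varepsilon(L+1)M \tag{2}$$
relative to that class. This requires every policy in the class to satisfy $\mathbb E[W_t\mid\mathcal A]\le R$ for all $t$ (**B1**) and $\mathbb E[N_F\mid\mathcal A^c]\le M$ (**B2**).

For the class of randomized policies, B2 can fail with two states. Give an accepting state a self-loop action and an action leading to a rejecting sink. Choosing the latter with probability $p$ forces $M\ge1/p$.

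## 4 ATTAINING BÜCHI OPTIMALITY WITH LEARNED REWARDS

All proofs appear in Appendix A.

### 4.1 Learning Reachability from Rollout Suffixes

Fix a finite $T$. RACE samples a time $t<T$ with weight $\gamma^t$ and gives $x_t$ the label $\mathbf 1\{W_t\le T-t\}$. The population minimizer of cross-entropy is the conditional mean of this label,
$$q_\psi^\pi(x)=\frac{\sum_{t<T}\gamma^t\Pr^\pi(x_t=x)\,q^\pi_{T-t}(x)}{\sum_{t<T}\gamma^t\Pr^\pi(x_t=x)} . \tag{3}$$
The mixture of horizons in (3) varies with the state and the policy. Its effect is nevertheless uniformly small, however rarely the state is visited.

**Theorem 1 (Pointwise discriminator characterization).** *In a finite MDP, for every policy $\pi$ and every state $x$ sampled with positive probability,*
$$\Big(1-\frac{n^2}{\varepsilon T}\Big)q_T^\pi(x)\le q_\psi^\pi(x)\le q_T^\pi(x).$$

### 4.2 Discriminator-Guided Policy Learning

**Soft policy optimization.** Fix a temperature $\alpha>0$ and a reference policy $\nu$, taken to be uniform in a finite MDP. For a reward $r:X\to[0,1]$, the soft value and soft-optimal policy are given by
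$$v_r=\varepsilon r+\varepsilon\alpha\log\int e^{\gamma P_av_r/(\varepsilon\alpha)}\,\nu(da\mid\cdot),\qquad
\frac{d\pi_r}{d\nu}=\exp\frac{\varepsilon r+\gamma P_av_r-v_r}{\varepsilon\alpha}. \tag{4}$$
The first equation defines a $\gamma$-contraction on $[0,1]$-valued functions, so it has a unique solution there. This is the entropy-regularized problem targeted by soft actor-critic (Haarnoja et al., 2018), with entropy measured relative to $\nu$. Paying the reward at the successor state, as RACE does, only rescales $\alpha$.

**Algorithm 1 (Damped reachability-reward learning).** Start from any $r_0:X\to[0,1]$. For $j=0,1,\dots$:

1. Compute $v_j=v_{r_j}$ and $\pi_j=\pi_{r_j}$.
2. Fit a discriminator $\hat q_j:X\to[0,1]$ to rollouts of $\pi_j$.
3. Set $r_{j+1}=(1-\beta_j)r_j+\beta_j\hat q_j$, where $\beta_j\in(0,1]$.

For an accuracy $\theta\in(0,1/2]$ and a round $k$, we use three conditions.

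- **C1 (Fitting).** $\|\hat q_j-q_T^{\pi_j}\|_\infty\le\theta$ for all $j<k$.
- **C2 (Damping).** $\beta_j\le\theta\alpha\varepsilon^2$ for all $j<k$.
- **C3 (Duration).** $\sum_{j<k}\beta_j\ge\log(1/\theta)$.

**Theorem 2 (Büchi optimality of the learning loop).** *In any finite MDP, let*
$$\varepsilon\le\theta^2,\qquad T\ge\frac{2n^2}{\theta\varepsilon},\qquad \alpha\le\frac{\theta}{\log(2A_{\max}T)} . \tag{5}$$

1. *C1 holds if each $\hat q_j$ is uniformly within $\theta/2$ of the population discriminator $q_\psi^{\pi_j}$.*
2. *At every round $k$ satisfying C1–C3, and at every state,*
$$V-11D\theta\;\le\; v_k\;\le\; V+7D\theta .$$
3. *At such a round, let $18D\theta\le\lambda<\delta-18D\theta$. Every policy whose support at each $x$ equals*
$$\{a:\ P_av_k(x)\ge\max_bP_bv_k(x)-\lambda\}$$
*attains the optimal Büchi probability $V$ from every state.*

**Choice of parameters.** Take $\theta=\delta/(40D)$ and $\lambda=\delta/2$, with equality in C2 and, up to rounding $T$, in (5). Restricting $\pi_k$ to the retained actions then gives an exactly optimal policy at every round
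$$k\ge\theta^{-6}\log(2A_{\max}T)\log(1/\theta)=\widetilde O\big((D/\delta)^6\big).$$
The cutoff can also be set without reference to $D$ or $\delta$, since $\lambda=\sqrt\theta$ is admissible for all sufficiently small $\theta$. Some pruning is necessary: in the two-state example of Section 3.2, every fully mixed policy fails almost surely.

**Continuous spaces.** Now let the state and action spaces be standard Borel, with measurable rewards and policies. Condition C1 here refers to labels with a full $T$-step window, whose conditional mean is $q_T^\pi$. The quantity (2), previously applied to global maximizers, also controls the policies produced by the loop.

**Theorem 3 (Satisfaction of the iterates on Borel spaces).** *Assume C1–C3 and $\gamma\ge1/2$. Let $\sigma$ be a policy with $\alpha\,\mathrm{KL}(\sigma\Vert\nu)\le\theta$ at every state. Suppose that, for some $R>0$, $M\ge0$ and every $x$,*

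- *$\mathbb E_x^\pi[W_0;\mathcal A]\le R$ for $\pi\in\{\sigma,\pi_0,\dots,\pi_{k-1}\}$, and*
- *$\mathbb E_x^\pi[N_F;\mathcal A^c]\le M$ for $\pi\in\{\pi_0,\dots,\pi_{k-1}\}$.*

*If $R/(T+1)+\varepsilon(T+1)M\le\theta$, then*
$$\sum_{j<k}\omega_jB(\pi_j)\ge B(\sigma)-7\theta-7\sqrt{R\theta},\qquad \omega_j=\beta_j\prod_{j<i<k}(1-\beta_i).$$

The weights sum to at most one, so the bound also holds for their normalized average and for the best iterate.

### 4.3 Maximizing the Surrogate Directly

We next ask when maximizing (1) solves the Büchi problem. Maximization is over all stationary randomized policies. In a finite MDP, maximizers exist by continuity and compactness.

**Theorem 4 (Necessary and sufficient horizon schedules).**

1. *Every finite MDP has a constant $K$ such that, whenever $L\ge K$ and $Z\ge KL$, every maximizer $\pi$ of $J_{L,T,\gamma}$ satisfies $B(\pi)=B^*$.*
2. *Suppose a sequence of parameters fails at least one of the conditions $L\to\infty$ and $Z/L\to\infty$. Then there are a finite MDP and $c>0$ such that, for infinitely many terms, every maximizer has $B(\pi)\le B^*-c$.*
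3. *For every $\eta\in(0,1)$, some finite MDP satisfies B1–B2 with $R=M=1$ and has $B^*=1-\eta$, yet every maximizer of $J_H$ has $B(\pi)=0$, for all large $T$ and all $\gamma$.*

On finite MDPs, part 1 removes B1–B2, replaces the error (2) by zero, and permits finite rollouts. Parts 2 and 3 show that no tuning repairs $J_H$, for which $Z\le L$. A policy can score well on $J_H$ by postponing a single accepting visit. Theorem 2 applies to the same environments, so the loop succeeds even where the objective that motivated it fails.

## 5 CONCLUSION

Damped alternation between reachability fitting and soft policy optimization recovers the optimal Büchi value on every finite MDP and, after pruning, an optimal policy. Direct maximization of a reachability surrogate has a different requirement: the window must be long, but short relative to the effective horizon.

**Limitations and future work.** Algorithm 1 idealizes the basic acceptance-label loop. It solves each discounted problem exactly and uses one averaging weight for all states. We do not analyze neural approximation, visitation-weighted replay, staged rewards, or RACE's accepting-state value target. The constants $D$ and $1/\delta$ can be exponential in $n$, the exponents in Theorem 2 are not optimized, and $K$ in Theorem 4 is not explicit. Theorem 3 retains temporal assumptions and needs them at every starting state.

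## A PROOFS OF THEOREMS

### A.1 Hitting Times and the Discriminator

**Lemma 1 (Relative hitting-time bound).** *Consider a killed Markov chain on at most $n$ states, with any initial law. Let $\zeta\in\{1,2,\dots,\infty\}$ be the number of time points at which it is alive, and put $\Psi(t)=\Pr(\zeta\le t)$. For integer arguments:*

- *(a) $t\Pr(\zeta=t)\le n\Psi(t)$;*
- *(b) $\Psi(T-t)\ge(1-nt/T)\Psi(T)$ for $0\le t\le T$;*
- *(c) $\Psi(t)\le(et/m)^n\Psi(m)$ for $t\ge m\ge n$.*

*Proof.* Let $N_z$ count the visits to $z$. Since $t\Pr(\zeta=t)=\sum_z\mathbb E[N_z;\zeta=t]$, it suffices for (a) to bound each summand by $\Psi(t)$. The summand vanishes if $z$ is never visited or if return to $z$ is certain.

Otherwise, condition on visiting $z$. By the strong Markov property, $(N_z,\zeta)$ has the law of $(N,S_N)$, where $N$ is geometric on $\{1,2,\dots\}$ and independent of the sequence $(S_j)$. Here $S_j$ is the sum of the time before the first visit, the lengths of $j-1$ returning excursions, and the length of one non-returning excursion. The sequence is strictly increasing when finite, so the events $\{S_j=t\}$ are disjoint. Geometric probabilities are nonincreasing, so $j\Pr(N=j)\le\Pr(N\le j)$. Hence
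$$\mathbb E[N;S_N=t]=\sum_jj\Pr(N=j)\Pr(S_j=t)\le\sum_j\Pr(N\le j,\ S_j=t)\le\Pr(S_N\le t).$$
Multiplying by the probability of visiting $z$ proves (a).

Part (a) says $\Psi(t-1)\ge(1-n/t)\Psi(t)$. Iterating gives $\Psi(s)\ge\binom sn\binom tn^{-1}\Psi(t)$ for $s\le t$ and $t\ge n$. Part (c) follows from $\binom mn\ge(m/n)^n$ and $\binom tn\le(et/n)^n$.

Part (b) is trivial if $T<n$. Otherwise $\binom{T-t}n/\binom Tn$ is the probability that a uniform $n$-subset of $T$ points misses $t$ given points. By the union bound, this is at least $1-nt/T$. □

**Proof of Theorem 1.** The upper bound follows from $q^\pi_{T-t}\le q^\pi_T$. Lemma 1(b), applied to the chain killed on entering $F$, gives $q^\pi_{T-t}\ge(1-nt/T)q^\pi_T$ off $F$. The same inequality is trivial on $F$. It remains to show that the mean of $t$ under the weights in (3) is at most $n/\varepsilon$.

Put $d(x)=\sum_{t\ge0}\gamma^t\Pr(x_t=x)$ and $\Gamma=\sum_{t\ge0}\gamma^tP_\pi^t$. The strong Markov property at $\tau_z$ gives
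$$d(z)\le\mathbb E[\gamma^{\tau_z}]/\varepsilon,\qquad \mathbb E[\gamma^{\tau_z}]\,\Gamma(z,x)\le d(x).$$
Therefore
$$\sum_{t\ge0}(t+1)\gamma^t\Pr(x_t=x)=\sum_zd(z)\Gamma(z,x)\le\frac n\varepsilon\,d(x).$$
The mean under the untruncated weights is thus at most $n/\varepsilon$, and conditioning on $t<T$ cannot increase it. □

### A.2 Structure of Finite Product MDPs

Let $F_1=F\cap\{V<1\}$.

**Lemma 2 (Basic properties of the Büchi value).**

- *(a) The policy $\sigma^*$ uses only zero-gap actions and reaches $F\cup\{V=0\}$ in expected time at most $D$.*
- *(b) Some $\Phi:X\to[0,D]$ satisfies $\Phi\ge\mathbf 1_{F_1}+P_a\Phi$ for all actions. In particular, every policy visits $F_1$ at most $D$ times in expectation.*
- *(c) $q_h^\pi(x)\le V(x)+\Pr_x^\pi(\tau_{F_1}\le h)$.*
- *(d) Suppose that, from some initial law, $\pi$ almost surely uses zero-gap actions, and each recurrent class it reaches meets $F$ or lies in $\{V=0\}$. Then $\pi$ is optimal from that law.*

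*Proof.* (a) We have $V=B^{\sigma^*}=P_{\sigma^*}V$. A recurrent class of $\sigma^*$ that misses $F$ has $V=0$. So the stated set is reachable from every state.

(b) Under a deterministic stationary policy, every recurrent accepting state has $V=1$. All visits to $F_1$ therefore precede entry into a recurrent class, and their expected number is at most $D$. It follows that the optimal $s$-discounted count $\Phi_s$ is at most $D$ for every $s<1$. It satisfies $\Phi_s\ge\mathbf 1_{F_1}+sP_a\Phi_s$. Take the increasing limit as $s\uparrow1$.

(c) The process $V(x_t)$ is a nonnegative supermartingale, so it reaches $1$ with probability at most $V(x)$. An accepting state with $V<1$ belongs to $F_1$.

(d) Here $V(x_t)$ is a martingale. Thus $\mathbb EV(x_0)=\lim_t\mathbb EV(x_t)$ is at most the probability of entering a recurrent class that meets $F$. That probability equals $\Pr(\mathcal A)$. □

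The next lemma shows that small one-step losses cannot accumulate indefinitely, even under a very slow randomized policy.

**Lemma 3 (Horizon-free stopping bound).** *Let $v:X\to[0,1]$ and $c\ge0$. Suppose the sets $A_0(x)=\{a:v(x)\le P_av(x)+c\}$ are nonempty. For every policy supported on these sets and every bounded stopping time $\rho$,*
$$\mathbb E_xv(x_\rho)\ge v(x)-cD .$$

*Proof.* Put $u=1-v\ge0$ and fix $s<1$. Maximizing $\mathbb E_x[s^\rho u(x_\rho)]$ over actions in $A_0$ and stopping rules is a finite discounted MDP with an added stop action. Its optimum is attained by a deterministic stationary policy $\sigma$ that stops on some set $S$.

Enlarge $S$ to $S'$ by adding the states from which $\sigma$ cannot reach $S$. Then $S'$ is reachable from every state, so $\mathbb E^\sigma_x\tau_{S'}\le D$. Moreover, $\tau_{S'}=\tau_S$ almost surely on $\{\tau_S<\infty\}$. The optimum is therefore at most $\mathbb E_x^\sigma u(x_{\tau_{S'}})$. Since $P_\sigma u\le u+c$, this is at most $u(x)+cD$. Let $s\uparrow1$. □

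### A.3 The Damped Update

This subsection applies to Borel spaces. The Gibbs variational formula gives, for every policy $\sigma$,
$$v_r\ge\varepsilon r+\gamma P_\sigma v_r-\varepsilon\alpha\,\mathrm{KL}(\sigma\Vert\nu), \tag{6}$$
with equality for $\sigma=\pi_r$. In particular, $v_r\le G^{\pi_r}r$. Note also that C3 implies $\prod_{j<k}(1-\beta_j)\le\theta$.

**Lemma 4 (One-round inequality).** *Under C1–C2, for $j<k$,*
$$v_{j+1}\le(1-\beta_j)v_j+\beta_j\big(G^{\pi_j}q_T^{\pi_j}+2\theta\big).$$

*Proof.* Let $\Delta=v_{j+1}-v_j$. The contraction property gives $\|\Delta\|_\infty\le\|r_{j+1}-r_j\|_\infty\le\beta_j$. Subtract the two equations (4) and apply Hoeffding's lemma:
$$\begin{aligned}\Delta&=\varepsilon(r_{j+1}-r_j)+\varepsilon\alpha\log\mathbb E_{a\sim\pi_j}e^{\gamma P_a\Delta/(\varepsilon\alpha)}\\&\le\varepsilon\beta_j(\hat q_j-r_j)+\gamma P_{\pi_j}\Delta+\frac{\beta_j^2}{2\varepsilon\alpha}.\end{aligned}$$
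Iterating gives $\Delta\le\beta_jG^{\pi_j}(\hat q_j-r_j)+\beta_j^2/(2\varepsilon^2\alpha)$. Now use $G^{\pi_j}r_j\ge v_j$, C1, and C2. □

**Lemma 5 (Lower bound on the critic).** *Assume C1–C3, and that $G^{\pi_j}q_T^{\pi_j}\le q_T^{\pi_j}+\theta$ for $j<k$. Let $\sigma$ satisfy $\alpha\,\mathrm{KL}(\sigma\Vert\nu)\le\theta$ everywhere, and let $c\ge0$. If $\sigma$ reaches $S=F\cup\{B^\sigma\le c\}$ in expected time at most $D'$ from every state, then*
$$v_k\ge B^\sigma-3\theta-c-6\theta D'/\gamma .$$

*Proof.* Lemma 4, the hypothesis, and C1 give
$$v_{j+1}-r_{j+1}\le(1-\beta_j)(v_j-r_j)+4\theta\beta_j .$$
Hence $v_k-r_k\le5\theta$ by C3. On $F$ we have $\hat q_j\ge1-\theta$, so $r_k\ge1-2\theta$ there.

Put $w=B^\sigma-v_k$ and $m=\sup w$. From (6) and $B^\sigma=P_\sigma B^\sigma$,
$$w\le\varepsilon(B^\sigma-r_k+\theta)+\gamma P_\sigma w .$$
On $S$, this gives $w\le\varepsilon(3\theta+c)+\gamma m$. At every state, $B^\sigma-r_k+\theta\le w+6\theta$, so $w\le P_\sigma w+6\theta\varepsilon/\gamma$. Optional stopping at $\tau_S$ yields
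$$m\le6\theta\varepsilon D'/\gamma+\varepsilon(3\theta+c)+\gamma m .$$
Subtract $\gamma m$ and divide by $\varepsilon$. □

### A.4 Optimality of the Learning Loop

**Proof of Theorem 2.**

**(i) Discriminator accuracy.** Each $\pi_j$ is fully mixed and $T\ge n$, so every state is sampled with positive probability. Theorem 1 and (5) give $\|q_\psi^{\pi_j}-q_T^{\pi_j}\|_\infty\le\theta/2$. This proves part 1.

**(ii) Lower bound.** A window starting at time $t$ ends at time $T+t$, so $P_\pi^tq_T^\pi\le q^\pi_{T+t}$. By Lemma 1(a), $q^\pi_{T+t}\le q^\pi_T+nt/T$. Every policy therefore satisfies
$$G^\pi q_T^\pi\le q_T^\pi+\frac n{\varepsilon T}\le q_T^\pi+\theta .$$
Also $\alpha\,\mathrm{KL}(\sigma^*\Vert\nu)\le\alpha\log A_{\max}\le\theta$. By Lemma 2(a), we may apply Lemma 5 with $\sigma=\sigma^*$, $c=0$, and $D'=D$. Since $\gamma\ge3/4$, it gives $v_k\ge V-11D\theta$.

**(iii) Upper bound.** With $\Phi$ from Lemma 2(b), define
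$$f_j=v_j-V-\theta\Phi,\qquad m_j=\max_xf_j(x).$$
We show that, where $f_j$ is near its maximum, the next discriminator cannot greatly exceed $V$.

Fix $j<k$ and let $A_0(x)=\{a:v_j(x)\le P_av_j(x)+2\varepsilon\}$. An action outside $A_0(x)$ has $\varepsilon r_j+\gamma P_av_j-v_j<-\varepsilon$. By (4), such actions have total probability at most $e^{-1/\alpha}<1$. Let $\tilde\pi$ be $\pi_j$ conditioned on $A_0$ at each state. Coupling the two policies gives $q_h^{\pi_j}\le q_h^{\tilde\pi}+he^{-1/\alpha}$ for every $h$.

Run $\tilde\pi$ from $x$, and put $p=\Pr(\tau_{F_1}\le h)$ and $\rho=\min\{\tau_{F_1},h\}+1$. Lemma 3, the supermartingale property of $V$, and Lemma 2(b) give, respectively,
$$\mathbb Ev_j(x_\rho)\ge v_j(x)-2\varepsilon D,\qquad \mathbb EV(x_\rho)\le V(x),\qquad \mathbb E\Phi(x_\rho)\le\Phi(x)-p .$$
Hence $m_j\ge\mathbb Ef_j(x_\rho)\ge f_j(x)-2\varepsilon D+\theta p$. Together with Lemma 2(c) and $\varepsilon\le\theta^2$, this yields
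$$q_h^{\pi_j}\le V+\frac{m_j-f_j}{\theta}+2D\theta+he^{-1/\alpha}. \tag{7}$$

Average (7) over $h=T+t$ with weights $\varepsilon\gamma^t$. By (5), the last term contributes at most
$$(T+1/\varepsilon)e^{-1/\alpha}\le2T\,(2T)^{-2}\le\theta .$$
Thus $G^{\pi_j}q_T^{\pi_j}\le V+(m_j-f_j)/\theta+3D\theta$. Substitute this into Lemma 4, subtract $V+\theta\Phi$, and use $\Phi\ge0$:
$$f_{j+1}\le\Big(1-\beta_j-\frac{\beta_j}\theta\Big)f_j+\frac{\beta_j}\theta m_j+5D\theta\beta_j .$$
The coefficient of $f_j$ is nonnegative by C2 and (5). Therefore
$$m_{j+1}\le(1-\beta_j)m_j+5D\theta\beta_j .$$
Since $m_0\le1$, C3 gives $m_k\le6D\theta$. As $\Phi\le D$, we conclude that $v_k\le V+7D\theta$. This completes part 2.

**(iv) Exact optimality.** By part 2, the quantity $\max_bP_bv_k(x)-P_av_k(x)$ differs from $g(x,a)$ by at most $18D\theta$. The retained actions are thus exactly the zero-gap actions.

Let $\pi$ have this support. It gives positive probability to the actions of $\sigma^*$, so each of its recurrent classes is closed under $\sigma^*$. If such a class misses $F$, then $V=B^{\sigma^*}=0$ on it. Lemma 2(d) proves part 3. □

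**Proof of Theorem 3.** We begin with the two estimates behind (2), which are due to Anonymous (2027). Let $\pi$ be an iterate. Markov's inequality gives $q_T^\pi\ge B^\pi-R/(T+1)$. Each accepting visit lies in at most $T+1$ windows, so $G^\pi q_T^\pi\le B^\pi+\varepsilon(T+1)M$. Consequently,
$$G^\pi q_T^\pi\le q_T^\pi+\theta\qquad\text{and}\qquad G^\pi q_T^\pi\le B^\pi+\theta .$$
The second inequality, Lemma 4, and C3 give $v_k\le\sum_{j<k}\omega_jB^{\pi_j}+4\theta$.

For $c>0$, put $S=F\cup\{B^\sigma\le c\}$. Under $\sigma$, the Markov property gives
$$c\,{\Pr}_x(\tau_S>t)\le\mathbb E_x[B^\sigma(x_t);W_0>t]={\Pr}_x(\mathcal A,\ W_0>t).$$
Summing over $t$ yields $\mathbb E_x\tau_S\le R/c$. Lemma 5, with $c=\sqrt{12R\theta}$ and $\gamma\ge1/2$, now gives
$$v_k\ge B^\sigma-3\theta-2c\ge B^\sigma-3\theta-7\sqrt{R\theta}.$$
Combine the two bounds on $v_k$ and integrate against $\mu$. □

### A.5 Optimality of Surrogate Maximizers

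We use the elementary bounds
$$\tfrac12\min\{m,1/\varepsilon\}\le\sum_{t<m}\gamma^t\le\min\{m,1/\varepsilon\}. \tag{8}$$
They imply $\gamma^t\ge1/2$ for $t\le Z/2$, and $\gamma^t\mathbf 1\{t<T\}\le e^{1-t/(2Z)}$ for all $t$.

**Proof of Theorem 4, part 1.** Suppose no such $K$ exists. Then there is a sequence of parameters with $L\to\infty$ and $L=o(Z)$, and of maximizers $\pi$ with $B(\pi)<B^*$. We suppress the sequence index and construct a strictly better policy. The improvement must be measured relative to the probability that $\pi$ makes a mistake, since that probability may be arbitrarily small.

Define
$$c^\pi=(V-q_L^\pi)^+,\qquad b^\pi=(q_L^\pi-V)^+,\qquad \ell_t=c^\pi(x_t)+\sum_{s<t}g(x_s,a_s)\ge0 .$$
Then $\mathbb E_x\ell_t=V(x)-\mathbb E_x[V(x_t)-c^\pi(x_t)]\le1$. Lemma 2(b,c) gives
$$\mathbb E_x\sum_{t\ge0}b^\pi(x_t)\le(L+1)D=o(Z). \tag{9}$$

**(i) States with non-negligible loss.** Put $h_i=\lfloor2^{-i}Z\rfloor$. Pass to a subsequence along which $Z^{-1}\mathbb E_x\sum_{t<h_i}\ell_t$ converges for every $x$ and $i\ge1$. Let $U_i$ be the set of states where the limit is positive. These sets decrease, so $U_{i-1}=U_i=:U$ for some fixed $i\ge2$.

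Write $h=h_i$. Then $2h\le h_{i-1}\le Z/2$ and $h/Z\to2^{-i}$. For some constant $\kappa>0$, we eventually have $\delta(h-1)\ge\kappa Z$ and
$$\mathbb E_x\sum_{t<h}\ell_t\ge\kappa Z\quad(x\in U),\qquad \mathbb E_x\sum_{t<2h}\ell_t=o(Z)\quad(x\notin U). \tag{10}$$

Let $\tau$ be the first time at which $x_t\in U$ or $g(x_t,a_t)>0$. Let $\mathcal G$ be generated by $\tau$ and $x_0,\dots,x_\tau$. On $\{\tau<\infty\}$,
$$\mathbb E\Big[\sum_{u<h}\ell_{\tau+u}\,\Big|\,\mathcal G\Big]\ge\kappa Z . \tag{11}$$
If $x_\tau\in U$, this follows from (10) and the Markov property. Otherwise it holds because $\ell_{\tau+u}\ge\delta$ for $u\ge1$. Comparing (10) and (11) shows that $\Pr_x(\tau\le h)=o(1)$ for $x\notin U$.

**(ii) A repaired policy.** Let $\pi'$ play $\sigma^*$ on $U$. Off $U$, it samples from $\pi$ and replaces any positive-gap action by that of $\sigma^*$. Thus $\pi'$ uses only zero-gap actions. Couple the two runs so that their states agree through time $\tau$. We claim that
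$$\max_x\ \mathbb E_x^{\pi'}\sum_{t<T}\gamma^tc^{\pi'}(x_t)=o(Z). \tag{12}$$

First consider the expected undiscounted sum over $t<h$. There are three cases.

- **Start outside $U$.** Eventually $L\le h$, so the coupling gives $c^{\pi'}\le c^\pi+o(1)$ off $U$. Moreover $\tau>h$ with probability $1-o(1)$. By (10), the expected sum is $o(Z)$.
- **Start in a recurrent class of $\sigma^*$ contained in $U$.** The run stays in that class, where $c^{\pi'}=c^{\sigma^*}$. This tends to zero because $\lim_Lq_L^{\sigma^*}\ge V$.
- **Start elsewhere.** The policy follows $\sigma^*$ until it reaches a state of one of the first two kinds. Every recurrent class of $\sigma^*$ contains such a state, so this takes expected time at most $D$.

The expected sum is therefore $o(Z)$ from every state. Split time into blocks of length $h$. Since $\sum_{m:\,mh<T}\gamma^{mh}\le1+Z/h=O(1)$, the Markov property gives (12).

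**(iii) Comparing the scores.** Let $\Sigma=\sum_{t<T}\gamma^t\mathbf 1\{W_t\le\min\{L,T-t\}\}$ for the run of $\pi$. Let $\Sigma'$ be the same sum for the run $(x_t')$ of $\pi'$. They agree if $\tau\ge T$.

Suppose $\tau<T$. Windows starting at $t\le\tau-L$ agree. The at most $L$ windows starting in $(\tau-L,\tau]$ each have weight at most $2\gamma^\tau$. At most $L$ later windows are truncated, each with weight at most $\gamma^\tau$. Hence
$$\mathbb E[\Sigma'-\Sigma\mid\mathcal G]\ge\gamma^\tau\Big(\sum_{1\le u<T-\tau}\gamma^u\,\mathbb E\big[q_L^{\pi'}(x'_{\tau+u})-q_L^\pi(x_{\tau+u})\mid\mathcal G\big]-3L\Big).$$
No positive-gap action precedes $\tau$, so
$$\begin{aligned}\mathbb E[q_L^{\pi'}(x'_{\tau+u})\mid\mathcal G]&\ge V(x_\tau)-\mathbb E[c^{\pi'}(x'_{\tau+u})\mid\mathcal G],\\ \mathbb E[q_L^\pi(x_{\tau+u})\mid\mathcal G]&=V(x_\tau)-\mathbb E[\ell_{\tau+u}-b^\pi(x_{\tau+u})\mid\mathcal G].\end{aligned}$$
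Apply (9) and (12) from time $\tau+1$, and use $\ell_\tau\le1$. Uniformly in the history,
$$\mathbb E[\Sigma'-\Sigma\mid\mathcal G]\ge\sum_{0\le u<T-\tau}\gamma^{\tau+u}\,\mathbb E[\ell_{\tau+u}\mid\mathcal G]-\gamma^\tau o(Z).$$
When $\tau<h$ and $u<h$, we have $\tau+u<Z/2$, so the weight is at least $1/2$. By (11),
$$J_{L,T,\gamma}(\pi')-J_{L,T,\gamma}(\pi)\ge\frac\kappa2\Pr(\tau<h)-o(1)\,\mathbb E[\gamma^\tau;\tau<T]. \tag{13}$$

**(iv) Strict improvement.** The variable $\tau+1$ is the lifetime of a killed Markov chain on $X$. Eventually $h\ge n$, and Lemma 1(c) gives
$$\mathbb E[\gamma^\tau;\tau<T]\le\Pr(\tau<h)\sum_{m\ge0}e^{1-mh/(2Z)}\big(e(m+1)\big)^n=O(1)\Pr(\tau<h).$$
Since $\pi$ is a maximizer, (13) forces $\Pr(\tau<h)=0$ eventually. Lemma 1(c) then gives $\tau=\infty$ almost surely. So $\pi$ avoids $U$ and uses only zero-gap actions.

If $x$ lies in a reachable recurrent class that misses $F$, then $c^\pi=V$ on that class, and $\mathbb E_x\ell_t=V(x)$ for all $t$. Since $V$ takes finitely many values, (10) eventually forces $V(x)=0$. Lemma 2(d) gives $B(\pi)=B^*$, a contradiction. □

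**Proof of Theorem 4, parts 2 and 3.** In each example, the initial state is non-accepting, is never revisited, and has two actions. The first is a *gamble*, which leads to an absorbing accepting state with probability $p$ and otherwise to a rejecting sink. Its score and its satisfaction probability both equal $p$. The second action enters a gadget.

The score is affine in the initial action probabilities. If some behavior in the gadget scores above $p$, every maximizer enters the gadget surely. If every behavior scores below $p$, every maximizer gambles.

**Bounded windows.** Suppose $L\le L_0$ infinitely often. Take $p=1/2$, and let the gadget be a cycle that accepts exactly at the positive multiples of $m=4(L_0+1)$. Then $B^*=1$. Only the last $L+1$ starting times in each block $\{im+1,\dots,(i+1)m\}$ can succeed. The time weights are nonincreasing, so the cycle scores at most $1/4$. Every maximizer gambles and loses $1/2$.

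**Long windows.** In the remaining case of part 2, $L\to\infty$ and $Z\le CL$ infinitely often, for some $C\ge1$. A *delay gadget* consists of $d$ non-accepting states in series, each with the actions "stay" and "advance". They are followed by one accepting state and then the sink, so every run through the gadget fails. Let $\rho$ be the time of its accepting visit.

Take $d=1$ and advance with probability $1/L$. Then
$$\Pr(L/2\le\rho\le L)\to e^{-1/2}-e^{-1}>1/5 .$$
On this event, all windows starting before $L/2$ succeed. By (8), their total weight is at least $Z/(4C)$. The gadget thus eventually scores at least $1/(20C)$. With $p=1/(40C)$, every maximizer loses $p$. This completes part 2.

**Failure of $J_H$.** Take $p=1-\eta$ and a delay gadget with $d=\lceil32/\eta^3\rceil$. Then $B^*=1-\eta$, and B1–B2 hold with $R=M=1$.

For $T\ge2d$, advance with probability $d/((1-\eta/4)T)$ at each waiting state. The variable $\rho-1$ has mean $(1-\eta/4)T$ and variance at most $T^2/d$. By Chebyshev's inequality, $(1-\eta/2)T<\rho\le T$ with probability at least $1-\eta/2$. On that event, all windows starting before $\rho$ succeed. For every $\gamma$, they carry at least a fraction $\rho/T$ of the total weight.

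The gadget therefore scores at least $(1-\eta/2)^2>1-\eta$. Every maximizer enters it and has satisfaction probability zero. □
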